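# THE LIMITS OF HIGHER-ORDER ESTIMATES FOR MARGINAL VALUES IN POLYNOMIAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar used the augmented Lagrangian to define a decreasing chain of multiplier sets, one for each order $q$, from which marginal values can be estimated. This paper examines how much is gained by raising $q$ in a nonlinear program with polynomial data. If the degrees are at most $d$ and there are $N$ variables and constraints altogether, the chain becomes constant by order $d^{O(N^2)}$. For $d\geq4$ the square in the exponent cannot be improved. There are problems with a unique solution, satisfying the Mangasarian–Fromovitz condition, in which the chain gains nothing over first order until order $d^{\Omega(N^2)}$ and then becomes exact. No rule based on Taylor expansions of lower order can do better in them. Finally, a quadratic example shows that the chain may gain nothing at any order, although the optimal value function is linear.

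## INTRODUCTION

We are concerned with problems of the form

$$(1.1)\qquad \text{minimize } f_0(x)\text{ over } x\in R^n \text{ subject to } f_i(x)+u_i\begin{cases}\leq0&\text{for } i=1,\dots,s,\\=0&\text{for } i=s+1,\dots,m,\end{cases}$$

where the functions $f_i$ are of class $C^\infty$ and $u\in R^m$ is a parameter vector. Let $p(u)$ be the optimal value and $X(u)$ the set of optimal solutions. The marginal values in (1.1) are the subderivatives $p^\uparrow(u;h)$. Where $p$ is Lipschitzian, these form the support function of Clarke's subgradient set $\partial p(u)$.

Gauvin [1] estimated $\partial p(u)$ by the set $M(u)$ of all Kuhn–Tucker vectors at optimal solutions. Rockafellar [2] refined this by a chain of sets $Y^q(u)$, $q=1,2,\dots$, each expressing an abstract optimality condition of order $q$ for the augmented Lagrangian. Second-order estimates were developed further in [3], and Gollan [4] obtained estimates from higher-order necessary conditions. To our knowledge it has not been determined whether the chain in [2] ever stops, how soon, or whether it leads to $\partial p(u)$.

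Here we answer these questions for polynomials of degree at most $d$, where $d\geq2$. Put $N=n+m$. We show that the chain stops by order $d^{O(N^2)}$, with no constraint qualification (Theorem 1). For $d\geq 4$ this is sharp up to the constant in the exponent (Theorem 2). In the examples proving sharpness, optimality is settled by terms of degree four, while the number of derivatives needed to determine the marginal values is $d^{\Omega(N^2)}$. The final set of the chain is exact under the Mangasarian–Fromovitz condition if all nearby problems have unique solutions (Corollary 1). Without that uniqueness it can be as large as $M(u)$ (Theorem 3).

The closest quantitative results concern Łojasiewicz inequalities. The order of growth at a strict minimum of a polynomial problem is at most $d^{O(n)}$; see Kollár [5] and Basu and Mohammad-Nezhad [6]. Marginal values can thus depend on derivatives of far higher order than growth at a minimum does. Error bounds whose exponents involve a product of dimensions were obtained for marginal functions by Li, Mordukhovich, Nghia and Pham [7]. Such inequalities do not directly give Theorem 1, because the sequence that certifies membership in $Y^q(u)$ may change with $q$, and it must pass a test at all small distances at once.

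We call $(u,x)$ a *feasible pair* if $x$ satisfies the constraints in (1.1). Every problem considered is assumed to satisfy the conditions of [2], which here read:

$$(1.2)\qquad\begin{cases}x\text{ is bounded on each set of feasible pairs on which } u\text{ is bounded}\\ \text{and } f_0(x)\text{ is bounded above; and } p\text{ majorizes a quadratic function.}\end{cases}$$

The augmented Lagrangian is

$$(1.3)\qquad L_{u',r}(x,y)=\inf_u\{f_0(x)-\langle y,u-u'\rangle+\tfrac r2|u-u'|^2 \mid (u,x)\text{ feasible}\}.$$

Following [2, (3.27)], let

$$(1.4)\qquad \Lambda^q(u,x,y;w)=\sup_{W,\ \delta>0}\ \limsup\ \inf_{\substack{w'\in W\\0<t<\delta}}\frac{L_{u',r}(x'+tw',y')-L_{u',r}(x',y')}{t^q}.$$

Here $W$ ranges over the neighborhoods of $w$. The upper limit is taken as $(u',x',y')\to(u,x,y)$ and $r\to\infty$, subject to the infimum defining $L_{u',r}(x',y')$ being attained at $u'$. Then

$$Y^q(u)=\{y\mid \exists\, x\in X(u)\text{ with }\Lambda^j(u,x,y;w)\geq0\text{ for all } w \text{ and } j=1,\dots,q\}.$$

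A vector $y'$ is a *proximal subgradient* at $u'$ if, for some $r$ and all $u$ near $u'$,

$$p(u)\geq p(u')+\langle y',u-u'\rangle-\tfrac r2|u-u'|^2 .$$

Let $Y(u)$ be the set of limits of such vectors as $u'\to u$ and $p(u')\to p(u)$. Theorem 4 of [2] gives

$$(1.5)\qquad M(u)\supset Y^1(u)\supset Y^2(u)\supset\dots\supset Y(u).$$

If $p(u)$ is finite and the Mangasarian–Fromovitz condition holds at every point of $X(u)$, then by [2, §2] the function $p$ is Lipschitzian near $u$ and

$$(1.6)\qquad \partial p(u)=\operatorname{cl}\operatorname{co}Y(u)\neq\emptyset .$$

The singular multipliers of [2] are not needed in that case, and we do not study them. A problem will be called *regular* if $X(0)=\{0\}$ and the Mangasarian–Fromovitz condition holds at $x=0$ for $u=0$.

## 2. APPROXIMATE SADDLE POINTS AND A TERMINATION THEOREM

We first replace (1.4) by a condition that is easier to handle. For feasible pairs $(u',x')$ and $(u,x)$, set

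$$(2.1)\qquad \Gamma(u',x',y',r;u,x)=f_0(x')-f_0(x)+\langle y',u-u'\rangle-\tfrac r2|u-u'|^2 .$$

Given $\bar x\in X(\bar u)$, let $Z^q(\bar u,\bar x)$ consist of the vectors $y$ with the following property. There are constants $C,\rho>0$, feasible pairs $(u^\nu,x^\nu)\to(\bar u,\bar x)$, vectors $y^\nu\to y$ and numbers $r_\nu>0$ such that

$$(2.2)\qquad \Gamma(u^\nu,x^\nu,y^\nu,r_\nu;u,x)\leq C|x-x^\nu|^q\quad\text{for all feasible }(u,x)\text{ with }|x-x^\nu|\leq\rho .$$

This persists when $r_\nu$ is increased. Let $Z^q(\bar u)$ be the union of these sets over $\bar x\in X(\bar u)$. We claim that

$$(2.3)\qquad Z^{q+1}(\bar u)\subset Y^q(\bar u)\subset Z^q(\bar u).$$

Indeed, (2.2) says exactly that the infimum defining $L_{u^\nu,r_\nu}(x^\nu,y^\nu)$ is attained at $u^\nu$, and that

$$L_{u^\nu,r_\nu}(x^\nu+v,y^\nu)-L_{u^\nu,r_\nu}(x^\nu,y^\nu)\geq-C|v|^q\quad\text{when }|v|\leq\rho .$$

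Suppose this holds with exponent $q+1$. For $j\leq q$, bounded $W$ and small $\delta$, the quotients of order $j$ in (1.4) are at least $-C\delta^{q+1-j}\sup_{w'\in W}|w'|^{q+1}$. Letting $\delta\downarrow0$ gives the first inclusion. Conversely, if $\Lambda^q(\bar u,\bar x,y;0)\geq0$, the infimum in (1.4) is at least $-1$ along some sequence, for some $\delta$ and some closed ball $W$ about $0$, of radius $\varepsilon$ say. Taking $t=|v|/\varepsilon$ gives (2.2) with $C=\varepsilon^{-q}$ and $\rho=\varepsilon\delta/2$.

Write $f=(f_1,\dots,f_m)$ and $\ell(x,y)=f_0(x)+\langle y,f(x)\rangle$. The choice $u=u^\nu-f(x)+f(x^\nu)$ in (2.2) yields

$$(2.4)\qquad \ell(x,y^\nu)-\ell(x^\nu,y^\nu)+\tfrac{r_\nu}2|f(x)-f(x^\nu)|^2\geq-C|x-x^\nu|^q .$$

The choice $x=x^\nu$ yields the sign and complementarity conditions on $y^\nu$. Hence for $q>1$, $y^\nu$ is a Kuhn–Tucker vector at $(u^\nu,x^\nu)$.

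We need the quantitative curve selection lemma of Basu and Roy [8, Theorem 4]. Let $V\subset R^\kappa$ be defined by a Boolean combination of sign conditions on polynomials of degree at most $e$. Then each point of $\operatorname{cl}V$ is the endpoint of a semialgebraic path in $V$ whose Zariski closure has degree at most

$$(2.5)\qquad \Delta=(O(e))^{4\kappa+3}.$$

Give the path the primitive analytic parameterization of its branch at that endpoint. A coordinate that is positive along the path then vanishes at the endpoint to an order between $0$ and $\Delta$. This is because the order is the intersection multiplicity of the branch with a hyperplane.

**THEOREM 1.**

*There is an absolute integer constant $c$ with the following property. If $f_0,\dots,f_m$ are polynomials of degree at most $d$, where $d\geq2$, and $p(\bar u)$ is finite, then the sets $Y^q(\bar u)$ coincide for all $q\geq d^{cN^2}$.*

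Proof.

Suppose that $y\in Z^q(\bar u,\bar x)$ but $y\notin Z^{q'}(\bar u,\bar x)$, where $q'>q>1$. By (2.3) it suffices to show $q\leq d^{O(N^2)}$. Put $\alpha=(q-1)/2$ and $\beta=q'/2$.

The plan is to maximize the exponent in (2.2). In the stationarity conditions for that problem the exponent occurs only as a coefficient, so these conditions have low degree. The use of several active points at once resembles [7]. Differentiating along an algebraic curve of stationary points is a device familiar from D'Acunto and Kurdyka [9].

*Step 1: slack variables.* The feasible pairs are those of the form

$$u=-f(x)-(\sigma_1^2,\dots,\sigma_s^2,0,\dots,0).$$

Represent both pairs in (2.1) in this way, and put $\xi=(x',\sigma',y')$ and $v=x-x'$. Then $\Gamma$ is a polynomial of degree $O(d)$ in $(\xi,r,v,\sigma)$. With nonnegative slacks, the sequence in (2.2) gives a convergent sequence $\xi^\nu\to\bar\xi$. After reducing $\rho$ below $\min\{1/2,1/C\}$, we have

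$$(2.6)\qquad \Gamma(\xi^\nu,r,v,\sigma)\leq|v|^{2\alpha}\quad\text{when } r\geq r_\nu,\ |v|\leq\rho .$$

Choose $R$ so that $\Gamma\leq0$ whenever $|\xi-\bar\xi|\leq1$, $r\geq1$, $|v|\leq\rho$ and $|\sigma|\geq R$. In the next two formulas the maximum is over $|v|\leq\rho$, $|\sigma|\leq R$. Since $y\notin Z^{q'}(\bar u,\bar x)$, there exists $\eta\in(0,1]$ such that

$$(2.7)\qquad \max\,[\Gamma-|v|^{2\beta}]>0\quad\text{whenever }|\xi-\bar\xi|\leq\eta,\ r\geq1 .$$

Furthermore,

$$(2.8)\qquad \limsup_{\xi\to\bar\xi,\ r\to\infty}\ \max\Gamma\leq0 .$$

Otherwise $\Gamma$ would stay above a positive constant along a sequence, forcing $u-u'\to0$. A cluster point of the points $x$ would then be feasible for $\bar u$ and better than $\bar x$.

*Step 2: maximizing the exponent.* A closed ball is the projection of a sphere in one more dimension. Let $\Omega$ be such a sphere for the unit ball of $\xi$-space, with projection $\omega\mapsto\hat\omega$. Let $\Sigma$ be the product of such spheres for the balls $|v|\leq\rho$ and $|\sigma|\leq R$. For $a\in(0,1)^3$ set

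$$\xi=\bar\xi+a_1\hat\omega,\qquad r=1/a_2,\qquad S=|v|^2+a_3 .$$

Thus $\Gamma$ and $S$ are smooth functions of $(a,\omega,z)\in(0,1)^3\times\Omega\times\Sigma$.

Fix an integer $K\geq2$, and restrict $a$ to the box

$$\log\log(1/a_i)=c_i+Kt_i,\qquad t\in[-1,1]^3 .$$

The numbers $c_i\geq K+1$ can be chosen so that:

(i) $\Gamma\leq1/K$ and $0<S\leq1/2$ throughout;

(ii) for $t=0$ and some $\omega$, one has $\Gamma\leq S^\alpha$ for all $z$;

(iii) for each $t$ and $\omega$, one has $\Gamma>S^\beta$ for some $z$.

To see this, first take $c_1$ so large that $a_1$ is as small as (2.7) and (2.8) require. Next pick $\nu$ such that $|\xi^\nu-\bar\xi|$ is at most the value of $a_1$ at $t=0$. Then take $c_2$ so large that $r\geq r_\nu$ and $\Gamma\leq1/K$. Now (i) holds, and (ii) follows from (2.6). Since $(\xi,r)$ is confined to a compact set, the maximum in (2.7) is bounded away from zero. Hence (iii) holds for large $c_3$.

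Consider the auxiliary problem

$$(2.9)\qquad \text{maximize }\ \psi-(\beta-\alpha)|t|^2\ \text{ in }(\psi,t,\omega),\ \text{ subject to }\ \Gamma\leq S^\psi\text{ for all } z\in\Sigma .$$

By (ii) its value is at least $\alpha$, and by (iii) every feasible $\psi$ is less than $\beta$. The maximum is therefore attained, with $\alpha\leq\psi<\beta$ and $|t|<1$.

John's multiplier rule for a compact family of smooth constraints [10] applies. It gives active indices $z_1,\dots,z_J$, where we may take $J=n+s+m+5$ by allowing repetitions. It also gives numbers $\lambda_0,\dots,\lambda_J\geq0$, not all zero, such that $\lambda_0$ times the differential of the objective equals $\sum_{j\geq1}\lambda_j\,\mathrm d(\Gamma_j-S_j^\psi)$. The subscript $j$ denotes evaluation at $z_j$.

Here $\Gamma_j=S_j^\psi>0$. Put $\mu_j=\lambda_j\Gamma_j$. The derivative in $\psi$ gives

$$\lambda_0=\sum_j\mu_j|\log S_j| ,$$

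so the $\mu_j$ are not all zero. Each $z_j$ is also a stationary point of $\Gamma-S^\psi$ on $\Sigma$, being a maximizer. Together with the derivatives in $a$ and $\omega$, this yields

$$(2.10)\qquad \sum_{j=1}^J\mu_j\Big(\frac{\mathrm d\Gamma_j}{\Gamma_j}-\psi\,\frac{\mathrm dS_j}{S_j}\Big)=\sum_{i=1}^3\theta_i\frac{\mathrm da_i}{a_i}$$

as an equation between covectors at the point $(a,\omega,z_1,\dots,z_J)$ of $(0,1)^3\times\Omega\times\Sigma^J$. The coefficients are $\theta_i=-2(\beta-\alpha)\lambda_0t_i/(K\log a_i)$.

Number the indices so that $\mu_j|\log S_j|$ is largest for $j=1$. Normalize $\mu_1=1$ and put $T=|\log S_1|$. Then

$$(2.11)\qquad \mu_j\leq2T,\qquad |\theta_i|\leq\frac{2(\beta-\alpha)JT}{K\,|\log a_i|}.$$

*Step 3: passing to an algebraic set.* Let $V$ be the set of all tuples $(a,\omega,z_j,\Gamma_j,S_j,\psi,\mu_j,\theta_i)$ that satisfy (2.10) and

$$a_i,\Gamma_j,S_j\in(0,1),\qquad\alpha\leq\psi\leq\beta,\qquad\mu_j\geq0,\qquad\mu_1=1 .$$

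The coordinates $\Gamma_j,S_j$ are required to be the values of $\Gamma,S$ at $(a,\omega,z_j)$. We do *not* require $\Gamma_j=S_j^\psi$.

Adjoin further coordinates $\pi\in(0,1]$ and $\gamma_j,\gamma_j'\in[0,1]$, subject to $\gamma_j\Gamma_j=\pi\mu_j$ and $\gamma'_jS_j=\pi\psi\mu_j$. These exist for every tuple, by taking $\pi$ small. After multiplication by $\pi a_1a_2^2a_3$, condition (2.10) becomes a system of polynomial equations of degree $O(d)$. (On each sphere it says that a gradient is parallel to the radius.) Thus $V$ is described by polynomials of degree $O(d)$ in $O(N^2)$ variables.

Step 2 provides a point of $V$ for every $K$. Since $S_1^\beta\leq\Gamma_1\leq1/K$, we have $T\to\infty$ as $K\to\infty$. Pass to a subsequence along which $|\log\chi|/T$ converges in $[0,\infty]$ for each coordinate $\chi$ among the $a_i,\Gamma_j,S_j$. Call $\chi$ *slow* if the limit is $0$, and *fast* otherwise. Then $S_1$ is fast. Also, $\Gamma_j$ is fast if and only if $S_j$ is, because $\Gamma_j=S_j^\psi$ along the sequence.

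Let $V(\varepsilon)$ be the part of $V$ where the slow coordinates are at least $\varepsilon$, all $\mu_j$ and $|\theta_i|$ are at most $1/\varepsilon$, and $|\theta_i|\leq1$ whenever $a_i$ is fast. This set is bounded. Let $\phi(\varepsilon)$ be the infimum over $V(\varepsilon)$ of the largest fast coordinate, with $\phi(\varepsilon)=1$ if $V(\varepsilon)$ is empty.

Let $\varepsilon_K$ be the least of $1/(2T)$ and the slow coordinates of the $K$th point. By (2.11), that point lies in $V(\varepsilon_K)$ for large $K$. For some $c_0>0$ we therefore have

$$\varepsilon_K\to0,\qquad|\log\varepsilon_K|=o(T),\qquad\phi(\varepsilon_K)\leq\exp(-c_0T).$$

The function $\phi$ is semialgebraic. If it were positive, it would exceed a fixed power of $\varepsilon$ near $0$ [11, §2.6], contrary to these estimates. Hence $\phi(\varepsilon)=0$ for some $\varepsilon>0$. For this $\varepsilon$, the closure of $V(\varepsilon)$ contains a point at which all the fast coordinates vanish.

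*Step 4: comparing orders.* Apply (2.5) at that point. We obtain an analytic path in $V(\varepsilon)$, with parameter $\tau\downarrow0$, along which slow coordinates have order $0$ and fast coordinates have orders between $1$ and $\Delta=d^{O(N^2)}$. Evaluate (2.10) on $\tau$ times the velocity of the path, and let $\tau\downarrow0$. With the limiting values of the coefficients, this gives

$$\sum_j\mu_j(\operatorname{ord}\Gamma_j-\psi\operatorname{ord}S_j)=\sum_i\theta_i\operatorname{ord}a_i\geq-3\Delta .$$

If $\alpha>4\Delta$, every term on the left is nonpositive, and the first is at most $\Delta-\alpha<-3\Delta$. This is impossible. Therefore $q=2\alpha+1\leq8\Delta+1$, and the theorem is proved.

**COROLLARY 1.**

*Under the hypothesis of Theorem 1, suppose that $X(u)$ is a single point $x(u)$ for all $u$ near $\bar u$, and that the Mangasarian–Fromovitz condition holds at $x(\bar u)$. Then $Y^q(\bar u)=Y(\bar u)$ for $q\geq d^{cN^2}$.*

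Proof.

Near $\bar u$, the functions $p(u)$ and $x(u)$ are continuous and semialgebraic. The Łojasiewicz inequality [11, Corollary 2.6.7] gives an integer $a\geq1$ and a constant $C'$ such that

$$|x-x(u)|^a\leq C'[f_0(x)-p(u)],\qquad|x(u)-x(u')|^a\leq C'|u-u'|$$

for feasible $(u,x)$ near $(\bar u,x(\bar u))$ and $u'$ near $\bar u$.

By Theorem 1 and (2.3), each $y\in Y^q(\bar u)$ satisfies (2.2) with exponent $2a$. Substitute the pair $(u^\nu,x(u^\nu))$ there. The first inequality then forces $x^\nu=x(u^\nu)$ for large $\nu$. Next substitute $(u,x(u))$. The second inequality then shows that $y^\nu$ is a proximal subgradient at $u^\nu$. Thus $y\in Y(\bar u)$.

## 3. THE NEED FOR HIGH ORDER

To construct examples we need a way of verifying (2.2). Let $y'$ be a Kuhn–Tucker vector at a feasible pair $(u',x')$, and let $I$ consist of the indices with $i>s$ or $y_i'>0$. Suppose that

$$(3.1)\qquad \nabla_x^2\ell(x',y')\text{ is positive definite on }\{w\mid\nabla f_i(x')\cdot w=0,\ i\in I\}.$$

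It is classical that $x'$ then minimizes $L_{u',r}(\cdot,y')$ locally for large $r$ (cf. [12]). Indeed, near $x'$ this function majorizes

$$f_0(x)+\sum_{i\in I}\Big(y_i'[f_i(x)+u_i']+\tfrac r2[f_i(x)+u_i']^2\Big).$$

At $x'$ the latter has value $f_0(x')$, zero gradient and, for large $r$, positive definite Hessian. So there is a neighborhood of $x'$ such that, for all large $r$, one has $\Gamma(u',x',y',r;u,x)\leq0$ at every feasible pair with $x$ in that neighborhood.

Two consequences of (3.1) will be used.

**(A)** *If $f_0(x')-f_0(x)\leq C|x-x'|^q$ for all $x$ feasible for $u'$, where $C\geq0$, then for large $r$ one has $\Gamma\leq(C+1)|x-x'|^q$ at all feasible pairs with $|x-x'|\leq1$.*

Otherwise there are violating pairs $(u,x)$ with $r\to\infty$. Along these, $u\to u'$ and $x$ stays outside the neighborhood just described. A cluster point $x\neq x'$ is feasible for $u'$ and satisfies $f_0(x')-f_0(x)\geq(C+1)|x-x'|^q$, a contradiction.

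**(B)** *If $X(u')=\{x'\}$, then $y'$ is a proximal subgradient at $u'$.*

Otherwise fix a large $r$ and take $u\to u'$ violating the proximal inequality. By (1.2), corresponding optimal solutions are bounded. Their cluster points are optimal for $u'$, so they converge to $x'$. But $\Gamma>0$ at these pairs, again a contradiction.

We now describe the problems. Fix integers $g\geq2$ and $k,l\geq1$, and put

$$E=g^l,\qquad Q=4E^k=4g^{kl}.$$

The decision vector is $x=(t,\zeta,\sigma,b,v,z)$, where $t,\zeta,\sigma\in R$, $b,v\in R^k$ and $z=(z_0,\dots,z_l)$. Define

$$w_0=z_0-\langle v,b\rangle,\qquad w_i=z_i-z_{i-1}^g\quad(i=1,\dots,l),$$

$$D=\sigma^2|v|^2+(\sigma^2+|v|^2-|b|^2)^2,\qquad B=\sum_{j=1}^{k-1}v_j^2b_{j+1}^2,$$

$$G=D+B+8|w|^2-z_l^2,\qquad H=\tfrac13\zeta^3+\zeta\,(5|v|^2+t^2+|z|^2-|b|^2).$$

The problem is

$$(3.2)\qquad\begin{aligned}&\text{minimize }\ t+G\ \text{ subject to}\\&H-t+u_1\leq0,\qquad-H-t+u_2\leq0,\qquad|x|^2-\tfrac1{64}+u_3\leq0,\\&b_j+u_{3+j}=0\quad(j=1,\dots,k).\end{aligned}$$

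Its degree is $2g$, and $N=3k+l+7$.

The residuals $w_i$ form the usual chain of powers found in examples of large Łojasiewicz exponents [5], [6]. The vector $v$ applies this one chain to each of the $k$ parameters $b_j$, which is how the product $kl$ arises. Superfluous multipliers come from the critical points of $H$ in $\zeta$. For small $b\neq0$ these points fail to be optimal, but the failure can be as small as a multiple of $|b|^Q$.

Write $\bar y(\lambda)=\big(\tfrac{1+\lambda}2,\tfrac{1-\lambda}2,0,\dots,0\big)$.

**THEOREM 2.**

*Problem (3.2) satisfies (1.2) and is regular. For $u=0$, its objective majorizes a positive multiple of $|x|^4$ on the feasible set, and $M(0)=\{\bar y(\lambda)\mid-1\leq\lambda\leq1\}$. Moreover:*

*(a) $Y^q(0)=\partial p(0)=\{\bar y(0)\}$ for all $q>Q$. The same is true in every regular problem whose functions have the same derivatives at the origin through order $Q$.*

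*(b) $Y^q(0)=M(0)$ for all $q<Q$.*

*(c) By adding to the objective a homogeneous polynomial of degree $Q$, one can obtain a regular problem with $\partial p(0)=M(0)$.*

Proof.

We begin with two estimates. For $|x|\leq1/4$, put $e_i=z_i-\langle v,b\rangle^{g^i}$. The $g$th power has Lipschitz constant at most $1/2$ on $[-1/4,1/4]$. Hence $e_0=w_0$ and $|e_i|\leq|w_i|+\frac12|e_{i-1}|$. It follows that $|e|\leq2|w|$ and $e_l^2\leq\frac43|w|^2$. Since $z_l^2\leq2\langle v,b\rangle^{2E}+2e_l^2$, we get

$$(3.3)\qquad G\geq D+B-2\langle v,b\rangle^{2E}+4|w|^2\quad\text{when }|x|\leq1/4 .$$

The second estimate is that, for some $c_1>0$,

$$(3.4)\qquad \Phi(b):=\max_{|v|=|b|}\,[\langle v,b\rangle^{2E}-B]\geq c_1|b|^Q\quad\text{when }|b|\leq1 .$$

To prove it, put $\beta_j=|b||b_j|$ and $\beta_{k+1}=0$. Taking $v$ on the $j$th axis gives $\Phi(b)\geq\beta_j^{2E}-\beta_{j+1}^2$. Start from an index $i$ with $\beta_i\geq|b|^2/\sqrt k$, and let $j\geq i$ be the first index with $\beta_{j+1}\leq\frac12\beta_j^E$. The opposite inequality holds at each of the preceding steps, of which there are at most $k-1$. So $\beta_j$ is at least a positive constant times $|b|^{2E^{k-1}}$. Since $\Phi(b)\geq\frac34\beta_j^{2E}$, (3.4) follows.

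Condition (1.2) follows from the third constraint and the bound $t+G\geq-|x|-|x|^2$. For $u=0$, feasibility gives $b=0$ and $t\geq|H|\geq|\zeta|^3/3$. In that case $e=z$, so (3.3) gives $G\geq(\sigma^2+|v|^2)^2+|z|^2$. This proves the growth assertion and $X(0)=\{0\}$. The Mangasarian–Fromovitz condition holds with the direction of increasing $t$. The formula for $M(0)$ is read off from the gradients at the origin.

*Proof of (a).* Consider any regular problem whose functions differ from those of (3.2) by $O(|x|^{Q+1})$. The gradients then differ by $O(|x|^Q)$. By (1.5), (1.6) and (2.3), it is enough to show $Z^{Q+1}(0)\subset\{\bar y(0)\}$.

Suppose instead that (2.2) holds with exponent $Q+1$ and $y^\nu\to\bar y(\lambda)$, where $\lambda\neq0$. For large $\nu$ we have $y_3^\nu=0$, and $\lambda_\nu=y_1^\nu-y_2^\nu$ is bounded away from zero. Also $x^\nu\neq0$. For if $x^\nu=0$, then (2.4) along the $\zeta$-axis would give $\lambda_\nu\zeta^3/3\geq-O(\zeta^4)$ for both signs of $\zeta$.

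Write $x^\nu=x=(t,\zeta,\sigma,b,v,z)$. The Kuhn–Tucker equations in $\zeta$ and $\sigma$ give

$$\zeta^2+5|v|^2+t^2+|z|^2=|b|^2+O(|x|^Q),$$

$$2\sigma|v|^2+4\sigma(\sigma^2+|v|^2-|b|^2)=O(|x|^Q).$$

If $\sigma^2\geq2|b|^2$, the second equation implies $|\sigma|^3=O(|x|^Q)$. Since $Q\geq8$, in every case $\sigma^2\leq2|b|^2+o(|x|^2)$. Combining this with the first equation, we find for large $\nu$ that

$$b\neq0,\qquad|x|=O(|b|),\qquad|v|\leq|b|/2 .$$

If $v=0$, then $G(x)\geq0$ by (3.3). If $v\neq0$, put $\theta=|b|/|v|\geq2$ and test the maximum in (3.4) with $\theta v$. This gives

$$\Phi(b)\geq\theta^{2E}\langle v,b\rangle^{2E}-\theta^2B\geq\theta^2[2\langle v,b\rangle^{2E}-B]\geq-\theta^2G(x).$$

In either case $G(x)\geq-\Phi(b)/4$.

Now construct a competitor $\hat x$ with the same $t$ and $b$. Take $\hat\sigma=0$, let $\hat v$ attain the maximum in (3.4), and determine $\hat z$ by $w=0$. Then $G(\hat x)=-\Phi(b)$. Let $\hat\zeta$ be a real root of the cubic equation $H(\hat x)=H(x)$. Its linear coefficient is $O(|b|^2)$ and its constant term is $O(|b|^3)$. Hence $\hat\zeta=O(|b|)$, and $|\hat x|=O(|b|)$.

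In the problem under consideration, $\hat x$ violates the constraints for $u^\nu$ by at most $O(|b|^{Q+1})$. Under the Mangasarian–Fromovitz condition, the distance to the feasible set is bounded by a constant times the violation, uniformly for $(u,x)$ near the origin (Robinson [13]). So there is a point $\tilde x$, feasible for $u^\nu$, within $O(|b|^{Q+1})$ of $\hat x$. Substituting $(u^\nu,\tilde x)$ in (2.2) yields

$$\tfrac34\Phi(b)\leq O(|b|^{Q+1}).$$

This contradicts (3.4) as $\nu\to\infty$.

*Proof of (b).* For small $\varepsilon>0$ define

$$b_1=\varepsilon,\qquad b_{j+1}=(2k)^E\varepsilon^{E-1}b_j^E\quad(j=1,\dots,k).$$

Let $b=(b_1,\dots,b_k)$; the number $b_{k+1}$ is only auxiliary. Each $\varepsilon b_j$ is a constant times $\varepsilon^{2E^{j-1}}$. Thus $\varepsilon^2\leq|b|^2\leq2\varepsilon^2$, and $b_{k+1}^2=c_2\varepsilon^{Q-2}$ with $c_2>0$ independent of $\varepsilon$.

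Consider any $x$ with this $b$ and with $|x|\leq1/4$. If $|v|\geq2\varepsilon$, then $D\geq|v|^4/4>2\langle v,b\rangle^{2E}$, so $G>0$. If $|v|\leq2\varepsilon$, then

$$2\langle v,b\rangle^{2E}\leq2k^{2E}(2\varepsilon)^{2E-2}\sum_{j=1}^kv_j^2b_j^{2E}\leq\sum_{j=1}^kv_j^2b_{j+1}^2,$$

and (3.3) gives

$$(3.5)\qquad G\geq D+4|w|^2-c_2\varepsilon^{Q-2}|v|^2 .$$

When $|v|\leq\varepsilon/2$ we have $D\geq\varepsilon^2|v|^2/4$. This follows from the first term of $D$ if $|\sigma|\geq\varepsilon/2$, and from the second otherwise. For small $\varepsilon$, therefore, $G$ can be negative only when $\varepsilon/2\leq|v|\leq2\varepsilon$. In all cases,

$$(3.6)\qquad G\geq-2^Qc_2|v|^Q .$$

Fix $\lambda\in[-1,1]$ with $\lambda\neq0$. Let $x'$ be the point with this $b$ and

$$t=0,\qquad v=0,\qquad z=0,\qquad\zeta=\sigma=|b|\operatorname{sgn}\lambda .$$

Set

$$u'=(-H(x'),H(x'),0,-b),\qquad y'=\big(\tfrac{1+\lambda}2,\tfrac{1-\lambda}2,0,2|\lambda||b|\,b\big).$$

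Then $(u',x',y')\to(0,0,\bar y(\lambda))$ as $\varepsilon\downarrow0$. At $x'$ we have $G=0$ and $\nabla G=0$, and the only nonzero part of $\nabla H$ is $\nabla_bH=-2\zeta b$. So $y'$ is a Kuhn–Tucker vector.

On directions that leave $b$ fixed, the Hessian form of $\lambda H$ at $x'$ is

$$2|\lambda||b|\,(\dot\zeta^2+5|\dot v|^2+\dot t^2+|\dot z|^2).$$

The Hessian form of $G$ on these directions is at least $8|b|^2\dot\sigma^2$. The reason is that $D$, $B$ and $|w|^2$ are sums of squares of functions vanishing at $x'$, while $w_l$ and $z_l$ have the same gradient there. Thus (3.1) holds.

Every $x$ feasible for $u'$ has the given $b$, and satisfies $t\geq0$ and $|x|\leq1/8$. By (3.6),

$$f_0(x')-f_0(x)\leq2^Qc_2|x-x'|^Q .$$

The constant does not depend on $\varepsilon$, so (A) gives $\bar y(\lambda)\in Z^Q(0)\subset Y^{Q-1}(0)$. The remaining vector $\bar y(0)$ belongs to every $Y^q(0)$ by (a) and (1.5).

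*Proof of (c).* Add to the objective the polynomial

$$2c_2|b|^{Q-2}\,[\,|v|^2+(\zeta-\sigma)^2\,].$$

It is nonnegative and vanishes at the origin, so (1.2) and regularity are preserved. It also vanishes at $x'$, so $y'$ remains a Kuhn–Tucker vector satisfying (3.1).

Let $x$ be feasible for $u'$. If $|v|\geq2\varepsilon$, the new objective is positive. Otherwise, by (3.5), it is at least

$$t+D+4|w|^2+c_2\varepsilon^{Q-2}[\,|v|^2+(\zeta-\sigma)^2\,].$$

This is nonnegative, and it vanishes only if $t=0$, $v=0$, $z=0$ and $\zeta=\sigma=\pm|b|$. At such a point the constraints force $H(x)=H(x')$, which fixes the sign. Therefore $X(u')=\{x'\}$ and $p(u')=0$.

By (B), $\bar y(\lambda)\in Y(0)$ for every nonzero $\lambda\in[-1,1]$. Now (1.5) and (1.6) give $\partial p(0)=M(0)$, and the proof is finished.

**COROLLARY 2.**

*Let $q(N,d)$ be the least order from which the chain (1.5) is constant, for every polynomial problem of degree at most $d$ with $n+m\leq N$ and every $u$ with $p(u)$ finite. For $d\geq4$ and $N\geq11$,*

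$$d^{N^2/600}\leq q(N,d)\leq d^{cN^2}.$$

*The lower bound holds already among regular problems whose chain at $u=0$ ends in $\partial p(0)$.*

Proof.

The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $g=\lfloor d/2\rfloor\geq d^{1/3}$ and $k=l=\lfloor(N-7)/4\rfloor\geq N/14$. Since $Y^{Q-1}(0)\neq Y^{Q+1}(0)$, we have $q(N,d)\geq Q$.

Remark. The obstruction does not depend on the particular definition (1.4). Consider any rule that bounds the marginal values of regular problems from above, using only the derivatives of the data at the solution through some order less than $Q$. It cannot distinguish (3.2) from the problem in part (c). In the direction $h=(1,-1,0,\dots,0)$ it must therefore give a bound of at least $1$, which is the first-order bound. The true marginal value in (3.2) is $0$, and by part (a) the derivatives through order $Q$ determine it. We leave open whether the lower bound in Corollary 2 extends to $d=2$ and $d=3$.

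## 4. WHAT NO ORDER CAN ACHIEVE

It remains to see that uniqueness at the single parameter $\bar u$ is not enough in Corollary 1, even with quadratic data and quadratic growth. We use the classical three-cusped deformation of the complex square (cf. Whitney [14]). The problem at $u=0$ is of the kind studied by Anitescu [15], in which quadratic growth holds although no single multiplier accounts for it.

Let $\omega_1,\omega_2,\omega_3$ be the cube roots of unity. For $t$ real and $\zeta,\kappa$ complex, put $H=\zeta^2+2\kappa\bar\zeta$. Consider the following problem in five real variables:

$$(4.1)\qquad\begin{aligned}&\text{minimize } t\ \text{ subject to}\\&\operatorname{Re}(\bar\omega_jH)-t+u_j\leq0\quad(j=1,2,3),\qquad\kappa+u_4+iu_5=0 .\end{aligned}$$

**THEOREM 3.**

*Problem (4.1) satisfies (1.2), is regular, and has quadratic growth at its solution for $u=0$. Its optimal value function is $p(u)=(u_1+u_2+u_3)/3$. Nevertheless, for every $q$,*

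$$Y^q(0)=M(0)=\{(y_1,y_2,y_3,0,0)\mid y_j\geq0,\ y_1+y_2+y_3=1\}.$$

Proof.

For fixed $\kappa$, the map $\zeta\mapsto H$ is onto, because the image of a large circle winds twice around any given point. The numbers $\operatorname{Re}(\bar\omega_jH)$ therefore range over all triples with sum zero. This gives the formula for $p$.

The largest of these three numbers is at least $|H|/2$, which gives (1.2). For $u=0$ it also shows that feasible points satisfy $\kappa=0$ and $t\geq|\zeta|^2/2$. So the origin is the unique solution and has quadratic growth. The constraint qualification and the formula for $M(0)$ follow from the gradients at the origin.

Take $y\in M(0)$ with $y_1,y_2,y_3>0$ and $\lambda=\sum y_j\omega_j\neq0$. Such vectors are dense in $M(0)$. Write $\lambda=|\lambda|e^{2i\theta}$. For $\varepsilon>0$, put $\kappa=\varepsilon e^{3i\theta}$ and $\zeta=e^{i\theta}(\alpha+i\beta)$. Then

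$$(4.2)\qquad e^{-2i\theta}H=(\alpha+\varepsilon)^2-\beta^2-\varepsilon^2+2i\beta(\alpha-\varepsilon).$$

Let $x'$ be the point with this $\kappa$ and with $t=0$, $\alpha=-\varepsilon$, $\beta=0$. Choose $u'$ to make all constraints active at $x'$. Then $u_1'+u_2'+u_3'=0$, so $x'$ is optimal for $u'$.

With $\kappa$ fixed, the Lagrangian is $|\lambda|$ times the real part of (4.2), plus a constant. It is stationary at $x'$. Hence there is a Kuhn–Tucker vector $y'=(y_1,y_2,y_3,y_4',y_5')$, where $y_4',y_5'=O(\varepsilon)$ uniformly in $y$. The subspace in (3.1) is the $\alpha$-axis, and the second derivative along it is $2|\lambda|>0$.

Thus (A) applies with $C=0$ and any $q$. It gives the inequality in (2.2) with constant $1$ and radius $1$, whatever $y$ and $\varepsilon$ may be. Let $\varepsilon\downarrow0$ while $y$ tends to an arbitrary point of $M(0)$. We obtain $M(0)\subset Z^q(0)$ for every $q$, and (2.3) and (1.5) complete the proof.

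Remark. At the origin in (4.1), the Lagrangian on the subspace $t=0$, $\kappa=0$ is $\operatorname{Re}(\bar\lambda\zeta^2)$, which is indefinite for $\lambda\neq0$. Membership in $Y^2(u)$ therefore does not imply the classical second-order condition (3.17)(c) of [2], contrary to an implication stated there. We have not used that implication, and the chain (1.5) does not depend on it.
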